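# Model Double Robustness for Every Estimator: What One Correct Nuisance Model Is Worth in Target Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust domain adaptation aims to replace missing target labels when only one of two nuisance models is correct. Guarantees that match supervised learning in this situation have been derived one estimand at a time. General-purpose methods pay the product of the two nuisance errors, which is of first order once a model is wrong. We remove this first-order loss for every estimator. Suppose that either the density ratio or the conditional outcome law lies in a working class and can be learned at rate $\varepsilon$. The other is arbitrary, and we are not told which. Under overlap and entropy conditions, any bounded Hilbert-valued estimator based on $\ell$ labeled target observations has a counterpart that uses no target labels and has nearly the same risk at every such distribution. With $n$ source and $n$ unlabeled target observations, this holds for $\ell$ up to order $\min(n,\varepsilon^{-4})$, apart from logarithms, and this range is optimal. The result covers tests, variable selection and adaptive transfer between subgroups. The construction is information-theoretic and takes exponential time.

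**Keywords:** Covariate shift; model double robustness; calibration; comparison of experiments; minimax lower bound; knowledge transfer.

## 1 Introduction

### 1.1 Background

Accurate outcome labels are often available in a source cohort but not in the target population of interest. Under covariate shift, the analyst can reweight the source by a density ratio or impute the target labels from an outcome model. Either model may be wrong, so it is desirable to need only one of them. This property is known as model double robustness.

Zhou et al. (2026) pursue this goal for a target with a majority and a minority subgroup. Their method, AIMS, supplies label-free versions of three supervised procedures: sparse regression, transfer between the subgroups, and validation against negative transfer. Each version has its own analysis. The analyses require sparsity of the limit of the misspecified model, of every calibrated correction, and of the rows of a precision matrix. The validation step also incurs a detection error.

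These results suggest a broader question. Is one correct nuisance model enough to replace target labels in *every* procedure, and if so, how many labels does it replace? Standard semiparametric tools do not answer this. A procedure that thresholds, selects and validates need not have an influence function, so there is no fixed estimating equation to calibrate.

### 1.2 Related literature

For scalar functionals, Tan (2020) and Smucler et al. (2019) obtain model double robustness when the misspecified fit has a sparse limit. Athey et al. (2018) and Hirshberg and Wager (2021) allow an arbitrary propensity score, and Wang and Shah (2020) allow an arbitrary outcome regression. The closest result to ours is that of Liu et al. (2023). They estimate a treatment effect at the root-$n$ rate when either nuisance is a sufficiently sparse generalized linear model. All of these constructions use the influence function of the functional.

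A second line treats broad families of procedures. It includes risk minimization (Foster and Syrgkanis, 2023), stable regression methods (Kennedy, 2023) and generative models (Luedtke and Fukumizu, 2025). The doubly robust remainders in this line are products of nuisance errors. If one error is $\varepsilon$ and the other does not vanish, such a remainder matches the accuracy of only $\varepsilon^{-2}$ labels, even for a mean. The product cannot be improved when nothing is known beyond the two error bounds (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). We go past it by using the working classes themselves.

Our formulation is related to the comparison of experiments (Le Cam, 1964) and to reductions through signed kernels (Lou et al., 2024). Those reductions generate samples, whereas we transfer risk functions. Hanneke and Kpotufe (2019) study the value of target labels for classification.

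Several ingredients are borrowed:

- The first step combines the augmented weighting identity (Robins et al., 1994) with the usual tensorization of norm inequalities (Beckner, 1975).
- The weights are minimax balancing weights, as in Hirshberg and Wager (2021).
- Lemma S.4 uses Maurey's sampling argument in the manner of Schapire et al. (1998), and is close to the bounds of Srebro et al. (2010).
- Using double robustness to test the working models goes back to Robins and Rotnitzky (2001).
- The lower bounds use the mixture method of Robins et al. (2009) and Cai and Guo (2017).

### 1.3 Our contribution

**Methodological contributions.** We convert a supervised estimator into a label-free one in three steps.

(i) *Isolating the remainder (Algorithm 1).* We rewrite the estimator so that its only unavailable inputs are random signs. Their mean is proportional to the product of the nuisance errors.

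(ii) *Sequential calibration (Algorithm 2).* We remove the signs one at a time. At each step we calibrate to the current dependence of the estimator on that sign. This dependence is shaped by earlier calibrations, so we prove that good weights exist for all possible dependences simultaneously.

(iii) *Choosing a model by sensitivity (Algorithm 3).* An arbitrary misspecification cannot be detected. We show that misspecification is either harmless for the given estimator or detectable from it.

**Theoretical contributions.** Theorem 4 bounds the risk of the converted estimator at every distribution for which one model is valid. It allows general nuisance classes and makes no regularity assumption on the estimator. Theorem 7 shows that the number of labels replaced is optimal up to logarithms, even if both models are known to be valid. For $k$-sparse nuisance models with $d$ features, this number is $\min\{n,\,n^2/(k\log d)^2\}$ up to logarithms. A product remainder gives $n/(k\log d)$.

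**Practical relevance.** Corollary 6 applies to any supervised method for transfer between subgroups, including its safeguard against negative transfer. It gives a benchmark for efficient label-free methods. This paper is theoretical and reports no experiments.

## 2 Formulation of the Problem

We consider a single subgroup until Corollary 6. We observe $n$ independent source pairs $(Z,Y)$ and, independently, $n$ independent target covariates $Z$. Both populations have the same conditional density $p(y\mid z)$ with respect to a known probability measure $\nu$. Let $h$ be the density of the target covariate law with respect to the source covariate law. For $o=(z,y)$, put
$$w_1(o)=h(z),\qquad w_2(o)=p(y\mid z).$$
For $Y\in\{-1,1\}$ we take $\nu$ uniform. Then $w_2(o)=1+y\,\mathbb E(Y\mid Z=z)$, so a model for $w_2$ is a conditional mean model.

**Assumption 1.** For a known $\kappa\in(0,1/2]$, both $w_1$ and $w_2$ take values in $[\kappa,1/\kappa]$.

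Let $P_0$ be the law of a source covariate paired with an independent label from $\nu$. Define
$$dP_1=w_1\,dP_0,\qquad dP_2=w_2\,dP_0,\qquad dQ=w_1w_2\,dP_0 .$$
A target covariate with a label from $\nu$ has law $P_1$, and a source pair has law $P_2$. Hence one observation yields one draw from $P_0$, $P_1$ or $P_2$. A labeled target observation has law $Q$ and is unavailable.

Let $\mathbb B$ be the closed unit ball of a separable real Hilbert space, and let $\Pi$ be the projection onto $\mathbb B$. A *supervised estimator* is any measurable $\mathbb B$-valued function $T$ of $\ell$ observations. Its risk at $\theta\in\mathbb B$ is
$$\mathcal R_T(\theta)=\mathbb E_{Q^{\ell}}\|T-\theta\|^2 .$$
A *label-free estimator* is a possibly randomized function of the observed data.

For $j\in\{1,2\}$, working model $j$ consists of a function class $\mathcal F_j$ and a pilot estimator $\widehat w_j$. The pilot takes values in $[\kappa,1/\kappa]$ and is fitted on the first half of each sample. Write $u_j=w_j-\widehat w_j$. Fix $a\ge1$ and accuracy levels
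$$(\log n/n)^{1/2}\le\varepsilon\le\delta\le1. \tag{1}$$
Model $j$ is *valid* if $w_j\in\mathcal F_j$ and, with probability at least $1-n^{-a}$,
$$\|u_j\|_{L_2(P_0)}\le\varepsilon,\qquad P_0(|u_j|>\delta)\le n^{-a-1}.$$

**Assumption 2.** At least one of the two models is valid.

Beyond its range, nothing is assumed about the other nuisance function or its pilot.

Let $\mathcal N(t)<\infty$ be the larger of the sup-norm covering numbers of $\mathcal F_1$ and $\mathcal F_2$ at radius $t$. Our bounds depend on
$$\Delta=\varepsilon\delta+\inf_{0<\zeta\le\delta}\Big\{\zeta+n^{-1/2}\int_\zeta^\delta\sqrt{\log\mathcal N(t)}\,dt\Big\}. \tag{2}$$
In regular cases $\delta$ equals $\varepsilon$ up to a logarithm, and the entropy integral is of order $\sqrt n\,\varepsilon\delta$. Then $\Delta$ is essentially $\varepsilon^2$, the squared error of the valid pilot.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(\kappa,a)$. For a finite index set $U$, we write $\operatorname{avg}_U$ for the average over $U$ and $\|g\|_U^2=\operatorname{avg}_U\|g_i\|^2$.

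## 3 Method

The method uses an integer $B$ and constants $C_1,C_2,C_3$. They depend only on $(\kappa,a)$ and are fixed in the proofs. Put
$$N=\lfloor n/10\rfloor,\qquad L=B\ell,\qquad \chi=C_3\Delta\log n,\qquad \Lambda=(1+2\chi^2)^L .$$
We require $BL\le N/2$, which holds when $\ell\le cn$. Every draw below uses a separate observation from the second half of the data, and at most $5N$ draws are needed.

### 3.1 Isolating the product of the nuisance errors

Let $\mu=(P_0+P_1+P_2)/3$. Consider a hypothetical pair $(O,\xi)$ with $O\sim\mu$, $\xi\in\{-1,1\}$ and
$$\mathbb E(\xi\mid O)=\frac{\kappa^2}{2}\,\frac{u_1u_2}{1+w_1+w_2}(O). \tag{3}$$
Take independent draws $O',O^0\sim P_0$, $O^1\sim P_1$ and $O^2\sim P_2$. For a function $F$ of one observation, put $F'=F-F(O')$ and
$$\mathcal DF=F(O')+(\widehat w_2F')(O^1)+(\widehat w_1F')(O^2)-(\widehat w_1\widehat w_2F')(O^0)+6\kappa^{-2}\xi F'(O). \tag{4}$$

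> **Algorithm 1: Reduction to unobserved signs**
>
> **Input:** $T$ and the pilots.
>
> 1. To each of the $\ell$ arguments of $T$ in turn, apply the average of $B$ new independent copies of $\mathcal D$.
> 2. Supply all copies of $(O',O^0,O^1,O^2)$ from the data, and leave the $L$ copies of $(O,\xi)$ as free arguments. Apply $\Pi$ to the result.
>
> **Output:** A $\mathbb B$-valued function $\widetilde T$ of $L$ pairs $(o,\xi)$.

Next draw a *pool* $(O_i,A_i)$, $i\in[N]$, where the tag $A_i$ is uniform on $\{0,1,2\}$ and $O_i\sim P_{A_i}$. Define the observable residuals
$$R_{j,i}=\frac{\kappa^2}{2}\big\{\mathbb I(A_i=3-j)-\widehat w_{3-j}(O_i)\,\mathbb I(A_i=0)\big\}.$$
They satisfy $|R_{j,i}|\le\kappa/2$. By Bayes' rule,
$$\rho_{j,i}:=\mathbb E(R_{j,i}\mid O_i)=\frac{\kappa^2}{2}\,\frac{u_{3-j}}{1+w_1+w_2}(O_i). \tag{5}$$

A *path* of length $t$ is a sequence $(i_1,\xi_1),\dots,(i_t,\xi_t)$ of distinct pool indices with signs. For $f\in[-1/2,1/2]^N$, let $\mathbb Q_f$ be the following law on paths of length $L$. The indices are sampled uniformly without replacement. Given the indices, the signs are independent with means $f_{i_t}$. We evaluate $\widetilde T$ at the pairs $(O_{i_t},\xi_t)$ and set
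$$\mathcal R(f,\theta)=\mathbb E_{\mathbb Q_f}\|\widetilde T-\theta\|^2,\qquad T^{[0]}=\mathbb E_{\mathbb Q_0}\widetilde T .$$
Both are finite sums that can be evaluated from the data.

By (5), either of the vectors
$$f^{[j]}_i=R_{j,i}\,u_j(O_i),\qquad j=1,2,$$
would produce signs satisfying (3). The only unknown in $f^{[j]}$ is $u_j$. The estimator $T^{[0]}$ ignores it and uses fair signs.

### 3.2 Sequential calibration under one model

The candidate errors under model $j$ form the class
$$\mathcal C_j=\big\{\max\{-\delta,\min(\delta,w-\widehat w_j)\}:w\in\mathcal F_j\big\}.$$
Draw a *calibration sample* $(\bar O_i,\bar A_i)$, $i\in[N]$, with $\bar A_i$ uniform on $\{0,j\}$ and $\bar O_i\sim P_{\bar A_i}$. Put
$$W_i=\{1+\widehat w_j(\bar O_i)\}\big\{\mathbb I(\bar A_i=j)-\widehat w_j(\bar O_i)\,\mathbb I(\bar A_i=0)\big\}.$$
Then $|W_i|\le2\kappa^{-2}$ and
$$\mathbb E(W_i\mid\bar O_i)=\Big(u_j-\frac{u_j^2}{1+w_j}\Big)(\bar O_i). \tag{6}$$

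For a set $U$ of pool indices, a set $I$ of calibration indices and $g\in\mathbb R^U$, let $v\in\mathbb R^I$ be the minimum-norm solution of
$$\min_{\|v\|_I\le C_1\|g\|_U}\ \sup_{r\in\mathcal C_j}\big|\operatorname{avg}_U g_iR_{j,i}\,r(O_i)-\operatorname{avg}_I v_i\,r(\bar O_i)\big|. \tag{7}$$
If $g$ is Hilbert-valued, we solve (7) separately for each coordinate in a fixed orthonormal basis. This parallels the coordinatewise calibration of Zhou et al. (2026).

> **Algorithm 2: Sequential calibration under model $j$**
>
> **Input:** $T_L=\widetilde T$, viewed as a function of paths, and $I_L=[N]$.
>
> For $t=L,\dots,1$:
>
> 1. Choose a uniformly random $B$-element subset $J_t$ of $I_t$, and set $I_{t-1}=I_t\setminus J_t$.
> 2. For each path of length $t-1$, with unused index set $U$, write $T_t(\text{path},(i,\xi))=G_i+\xi g_i$ for $i\in U$. Obtain $v$ from (7) with $I=I_t$, and set
> $$T_{t-1}(\text{path})=\Pi\Big(\operatorname{avg}_UG_i+B^{-1}\sum_{i\in J_t}v_iW_i\Big).$$
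>
> **Output:** $T^{[j]}=T_0$.

### 3.3 Protection against a misspecified model

We say that *check $j$ passes* if
$$\|T^{[0]}-\theta\|^2\le\Lambda\big\{\mathcal R(f,\theta)+n^{-a}\big\} \tag{8}$$
for all $\theta\in\mathbb B$ and all vectors $f_i=R_{j,i}\,r(O_i)$ such that $r\in\mathcal C_j$ and $\operatorname{avg}_{[N]}r(O_i)^2\le C_2^2\varepsilon^2$.

The check asks whether any plausible error in nuisance $j$ could make $T^{[0]}$ inaccurate. An accurate pilot for the *other* nuisance rules this out. A failure of check $j$ therefore refutes model $3-j$ and tells us to trust model $j$.

> **Algorithm 3: Choice of a model**
>
> 1. Carry out checks 1 and 2.
> 2. If check $j$ fails and the other check passes, set $T^\star=T^{[j]}$. In all other cases set $T^\star=T^{[0]}$.
>
> **Output:** The label-free estimator $T^\star$.

## 4 Theoretical Justification

We state one lemma for each step. All proofs are in the supplementary material.

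**Lemma 1.** Under Assumption 1, $\mathbb E\,\mathcal R(f^{[j]},\theta)\le\mathcal R_T(\theta)$ for $j=1,2$ and all $\theta\in\mathbb B$.

Let $\mathcal G$ be generated by the pilots, the draws used in Algorithm 1, the pool with its tags, and the calibration points without their tags. Both checks are $\mathcal G$-measurable.

**Lemma 2.** Suppose that Assumption 1 holds and model $j$ is valid. There is a $\mathcal G$-measurable $\eta\ge0$ with $\mathbb E\eta\le Cn^{-a}$ such that, for all $\theta\in\mathbb B$,
$$\mathbb E\big(\|T^{[j]}-\theta\|^2\mid\mathcal G\big)\le\Lambda\big\{\mathcal R(f^{[j]},\theta)+\eta\big\}.$$

**Lemma 3.** Suppose that Assumption 1 holds and model $3-j$ is valid. Then check $j$ passes with probability at least $1-Cn^{-a}$.

Together these give the main result.

**Theorem 4.** Let $1\le\ell\le cn$ and let $T$ be any supervised estimator. For every distribution satisfying Assumptions 1 and 2, and every $\theta\in\mathbb B$,
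$$\mathbb E\|T^\star-\theta\|^2\le\exp\big(C\ell\Delta^2\log^2n\big)\,\big\{\mathcal R_T(\theta)+Cn^{-a}\big\}.$$

**Remark.** The estimator $T^\star$ does not depend on $\theta$ or on which model is valid. If $\sqrt n\,\Delta\log n\to0$, the leading factor tends to one even for $\ell=\lfloor cn\rfloor$. The bound holds distribution by distribution, so it transfers adaptive rates and oracle inequalities as well as minimax rates. Estimators in a ball of another radius are covered by rescaling.

As a nonparametric example, let $Y$ be binary and $Z\in[0,1]^q$, and let the classes be Hölder balls of smoothness $s>q/2$. Suppose the valid pilot has the usual sup-norm rate $\varepsilon\asymp\delta\asymp(\log n/n)^{s/(2s+q)}$. Since $\log\mathcal N(t)\lesssim t^{-q/s}$, we get $\Delta\lesssim\varepsilon^2$ and $\sqrt n\,\Delta\log n\to0$. Smoothness of either nuisance alone thus replaces order $n$ target labels.

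The theorem also applies to discrete decisions.

**Corollary 5.** Suppose a loss has the form $\mathsf d(\vartheta,\vartheta')=\|\Xi(\vartheta)-\Xi(\vartheta')\|^2$ for a measurable map $\Xi$ into $\mathbb B$. Under the conditions of Theorem 4, every supervised rule $\widehat\vartheta$ has a label-free counterpart $\vartheta^\star$ such that, for all $\vartheta$,
$$\mathbb E\,\mathsf d(\vartheta^\star,\vartheta)\le4\exp\big(C\ell\Delta^2\log^2n\big)\big\{\mathbb E_{Q^\ell}\mathsf d(\widehat\vartheta,\vartheta)+Cn^{-a}\big\}.$$

Mapping decisions to orthogonal vectors gives the zero–one loss on a countable set. This covers both error probabilities of a test, and exact support recovery. Mapping a density to its square root gives squared Hellinger loss, and mapping it to the indicator of its subgraph gives $L_1$ loss.

We now return to two subgroups, with the nuisance models of Zhou et al. (2026).

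**Assumption 3.** The outcome is binary, and $\phi(Z)\in\mathbb R^d$ is a known feature vector with $\sup_z\|\phi(z)\|_\infty\le M$. In the source, $\phi(Z)$ has sub-Gaussian norm at most $M$ and $\mathbb E\phi\phi^{\mathsf T}\succeq M^{-1}I$. At least one of the identities
$$h(z)=\exp\{\phi(z)^{\mathsf T}\alpha\},\qquad \mathbb P(Y=1\mid Z=z)=\operatorname{expit}\{\phi(z)^{\mathsf T}\gamma\}$$
holds almost surely, with a coefficient vector having at most $k$ nonzero entries.

**Corollary 6.** For $r\in\{0,1\}$, let subgroup $r$ have $n_r$ source and $n_r$ unlabeled target observations, with $n_0\le n_1$. Suppose it satisfies Assumptions 1 and 3 with sparsity $k_r\ge1$. The correct model may differ between the subgroups. Let $T$ be any $\mathbb B$-valued estimator using $\ell_r$ labeled target observations from subgroup $r$, where
$$1\le\ell_r\le c\min\Big\{n_r,\ \frac{n_r^2}{k_r^2\log^2(dn_r)\log^3n_r}\Big\}.$$
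Then there is a label-free $T^\star$ such that, for all these distributions and all $\theta\in\mathbb B$,
$$\mathbb E\|T^\star-\theta\|^2\le2\,\mathbb E\|T-\theta\|^2+Cn_0^{-a}.$$
Here $c$ and $C$ also depend on $M$.

**Remark.** Take $\theta$ to be the minority coefficient vector, and $T$ any supervised transfer method together with its validation step. Its whole risk function is inherited, so the absence of labels causes no separate detection error. Order $n_r$ labels are replaced when $k_r\lesssim\sqrt{n_r}$ up to logarithms. No sparsity is required of the wrong model, of calibrated limits or of a precision matrix. On the other hand, AIMS runs in polynomial time and our construction does not.

Finally, the range of $\ell$ cannot be enlarged.

**Theorem 7.** Let $\kappa=1/2$ and let $n$ be sufficiently large. The infima below are over label-free estimators, and $c$ is an absolute constant.

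(a) For every $(\varepsilon,\delta)$ satisfying (1), there are working models with $\Delta\le2\varepsilon\delta$, a family $\mathcal P$ on which both are valid, and a function $F$ with $|F|\le1$, with the following property. If $\theta=\int F\,dQ$ and $T$ is the mean of $F$ over $\ell$ labeled target observations, then
$$\inf_{\widehat\theta}\sup_{\mathcal P}\mathbb E(\widehat\theta-\theta)^2\ \ge\ c\,\ell\,(n^{-1}+\Delta^2)\,\sup_{\mathcal P}\mathcal R_T(\theta).$$

(b) Let $k\ge2$, $d\ge n^3$ and $k\log d\le n/(16\log n)$. There is a family $\mathcal P$ satisfying Assumptions 1 and 3, with $M$ absolute and both sparse models correct, on which the target mean $\theta$ of $Y$ obeys
$$\inf_{\widehat\theta}\sup_{\mathcal P}\mathbb E(\widehat\theta-\theta)^2\ \ge\ c\,\big\{n^{-1}+(k\log d/n)^2\big\}.$$

By (a), a general guarantee with a constant risk factor requires $\ell\lesssim\min(n,\Delta^{-2})$. Theorem 4 attains this up to $\log^2n$ in the second term. Since a mean of $\ell$ labels has risk at most $1/\ell$, part (b) shows that Corollary 6 is sharp up to $\log^3n$.

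Both lower bounds hold with two valid models. In this worst-case sense, allowing an unknown one of them to be arbitrary costs only logarithms. The hard estimand in (a) is the outcome total of a subgroup of mass $\varepsilon^2/\delta^2$. Small subgroups are thus the reason that the uniform accuracy $\delta$ must enter $\Delta$.

## 5 Discussion

Model double robustness has usually been established through the structure of a particular estimating equation. Theorem 4 shows that it is a property of the data and the working classes, shared by all bounded estimators under Hilbertian loss. The usual $n^{-1/4}$ requirement is needed, up to logarithms, only for the nuisance that is modeled correctly.

The result has several limitations. The algorithms evaluate $T$ on exponentially many inputs, and the constant $c$ is not optimized. The accuracy levels and entropy bounds must be supplied. For nonbinary outcomes, the working model concerns the full conditional density, which must be bounded above and below. We have not determined whether the logarithmic factors are necessary, and we do not treat losses outside Corollary 5. It would be useful to identify classes of estimators for which the recursion can be computed efficiently.

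---

# Technical supplementary material

## S.1 Theoretical Justification

### S.1.1 Technical Lemmas

**Lemma S.1.** Fix a path with unused index set $U$, and let $H(i,\xi)=G_i+\xi g_i$. Let $\mathbb E_f$ denote expectation over the next step under $\mathbb Q_f$. Suppose a random vector $V$ satisfies
$$\|\mathbb EV-\mathbb E_fH\|\le\chi\|g\|_U,\qquad \mathbb E\|V-\mathbb EV\|^2\le\|g\|_U^2/4 .$$
Then $\mathbb E\|V-\theta\|^2\le(1+2\chi^2)\,\mathbb E_f\|H-\theta\|^2$ for every $\theta$.

*Proof.* Put $x=\|\mathbb E_fH-\theta\|$ and $\sigma=\|g\|_U$. Given $i$, the variance of $H$ is $(1-f_i^2)\|g_i\|^2$. Hence $\mathbb E_f\|H-\theta\|^2\ge x^2+3\sigma^2/4$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|V-\theta\|^2\le(x+\chi\sigma)^2+\sigma^2/4\le(1+2\chi^2)(x^2+\sigma^2/2)+\sigma^2/4 .\qquad\blacksquare$$

**Lemma S.2.** Let $\mathcal E_j$ be the event that, on both the pool and the $j$th calibration sample, $|u_j|\le\delta$ at every point and the empirical norm of $u_j$ is at most $C_2\varepsilon$. If model $j$ is valid and $C_2$ is large enough, then $\mathbb P(\mathcal E_j^c)\le Cn^{-a}$.

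*Proof.* Condition on a pilot satisfying the two bounds in the definition of validity. Each sampling law has density at most $1/\kappa$ with respect to $P_0$, so a union bound gives the first property. Bernstein's inequality for $u_j^2\le\kappa^{-2}$ bounds each empirical second moment by $2\varepsilon^2/\kappa+C\log n/n$, with probability at least $1-n^{-a}$. Now use (1). $\blacksquare$

**Lemma S.3.** Put $b_l=2^{-l}\delta$ and $K_l=1+2\log\mathcal N(b_l)$. Given the pilots, there are an integer $0\le m\le\log n$ and finite symmetric function sets $\Psi_1,\dots,\Psi_m$ such that:

(i) $\log|\Psi_l|\le K_l$, and $\|\psi\|_\infty\le3b_l$ for $\psi\in\Psi_l$;

(ii) each $r\in\mathcal C_j$ is within $C\Delta$ in sup norm of a sum $\psi_1+\dots+\psi_m$ with $\psi_l\in\Psi_l$;

(iii) $\Gamma:=\sum_{l=1}^m b_l\sqrt{K_l}\le C\sqrt n\,\Delta$.

*Proof.* Choose $\zeta\in[\varepsilon\delta,\delta]$ at which the expression in braces in (2) is at most $2\Delta$. Let $m$ be the largest $l\ge0$ with $b_l\ge2\zeta$, or zero if there is none. Then $b_m<4\zeta$ and $m\le\log_2(1/\varepsilon)\le\log n$.

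The class $\mathcal C_j$ is a 1-Lipschitz image of $\mathcal F_j$, so it has a $b_l$-net of size at most $\mathcal N(b_l)$. For $r\in\mathcal C_j$, let $r_l$ be a nearest point of that net, and let $r_0=0$. Take $\Psi_l=\{\pm(r_l-r_{l-1}):r\in\mathcal C_j\}$. This gives (i) and (ii). For (iii), use $b_l\sqrt{\log\mathcal N(b_l)}\le2\int_{b_l/2}^{b_l}\sqrt{\log\mathcal N(t)}\,dt$ and $\delta\le\sqrt n\,\varepsilon\delta$. $\blacksquare$

The next lemma holds for all $g$ simultaneously. This allows $g$ to depend on earlier calibrations.

**Lemma S.4.** Fix $j$ and a set $I$ of calibration indices with $|I|\ge N/2$. If $C_1$ is large enough, the following holds with probability at least $1-n^{-a-1}$. For every $U$ with $|U|\ge N/2$ and every $g\in\mathbb R^U$, the value of (7) is at most $C\Delta\log n\,\|g\|_U$.

*Proof.* Condition on the pilots, and let $\mathcal K=\operatorname{conv}\Psi_1+\dots+\operatorname{conv}\Psi_m$. This set is symmetric, convex and compact, and its elements are bounded by $3\delta$. Let $\widehat\mu$ and $\widehat\mu_I$ be the empirical laws of the pool points and of $(\bar O_i)_{i\in I}$. We first prove that, with the stated probability,
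$$\|\psi\|_{L_2(\widehat\mu)}\le C\|\psi\|_{L_2(\widehat\mu_I)}+C\Delta\log n\qquad\text{for all }\psi\in\mathcal K. \tag{S.1}$$

*Step 1: finite approximating families.* Consider the $O(\log n)$ levels $\lambda\in\{\Delta,2\Delta,4\Delta,\dots\}$ with $\lambda\le3\delta$. At level $\lambda$, retain the indices $l\le m$ with $b_l>\lambda/12$. The discarded components of any $\psi\in\mathcal K$ have total sup norm at most $\lambda/2$. For retained $l$, put
$$s_l=\Big\lceil\frac{144\,\Gamma b_l\log n}{\lambda^2\sqrt{K_l}}\Big\rceil .$$
Let $\mathcal A_\lambda$ consist of all sums, over retained $l$, of an average of $s_l$ elements of $\Psi_l$. Retained indices satisfy $K_l\le144\,b_l^2K_l/\lambda^2$, and $\sum_lb_l^2K_l\le\Gamma^2$. Therefore
$$\log|\mathcal A_\lambda|\le\sum_ls_lK_l\le C\,\Gamma^2\lambda^{-2}\log n .$$

Given $\psi\in\mathcal K$, sample the $s_l$ elements independently according to the convex weights of its $l$th component. We have $\sum_lb_l^2/s_l\le\lambda^2/(144\log n)$. By Hoeffding's inequality, the sampling error at any one point exceeds $\lambda/2$ with probability at most $2n^{-2}$. There are at most $2N$ sample points. Hence some $\psi'\in\mathcal A_\lambda$ is within $\lambda$ of $\psi$ at all of them.

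*Step 2: comparison of level sets.* The sets $E=\{|\psi'|>2\lambda\}$, $\psi'\in\mathcal A_\lambda$, do not depend on the two samples. Let $\mu_j=(P_0+P_j)/2$ and $x_\lambda=\log|\mathcal A_\lambda|+C\log n$. Bernstein's inequality and a union bound show that, with probability at least $1-n^{-a-1}$, all these sets at all levels satisfy
$$\widehat\mu(E)\le2\mu(E)+Cx_\lambda/n,\qquad \mu_j(E)\le2\widehat\mu_I(E)+Cx_\lambda/n .$$
Also $\mu\le(2/\kappa)\mu_j$. Together with Step 1, this gives, for every $\psi\in\mathcal K$ and every level,
$$\widehat\mu(|\psi|>3\lambda)\le C\,\widehat\mu_I(|\psi|>\lambda)+C(\Gamma^2\lambda^{-2}+1)\frac{\log n}{n}.$$
Multiply by $\lambda^2$ and sum over the levels. Pointwise,
$$\psi^2\le9\Delta^2+36\sum_\lambda\lambda^2\,\mathbb I(|\psi|>3\lambda),\qquad \sum_\lambda\lambda^2\,\mathbb I(|\psi|>\lambda)\le\tfrac43\psi^2 .$$
The additive terms total at most $C(\Gamma^2\log^2n+\delta^2\log n)/n\le C\Delta^2\log^2n$. This proves (S.1).

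*Step 3: duality.* Replace $\mathcal C_j$ by $\mathcal K$ in (7). By symmetry of $\mathcal K$ and the minimax theorem, the value is then
$$\max_{\psi\in\mathcal K}\Big\{\operatorname{avg}_Ug_iR_{j,i}\psi(O_i)-C_1\|g\|_U\|\psi\|_{L_2(\widehat\mu_I)}\Big\}.$$
The first term is at most $\sqrt2\,\|g\|_U\|\psi\|_{L_2(\widehat\mu)}$. For large $C_1$, (S.1) bounds the maximum by $C\Delta\log n\,\|g\|_U$. By Lemma S.3(ii), returning to $\mathcal C_j$ adds at most $C\Delta(1+C_1)\|g\|_U$. $\blacksquare$

### S.1.2 Proof of Lemma 1

Condition on the pilots. We have $d\mu/dP_0=(1+w_1+w_2)/3$. By (3), the last term of (4) therefore has conditional mean $\int u_1u_2F'\,dP_0$ given $O'$. The identity
$$\widehat w_2w_1+\widehat w_1w_2-\widehat w_1\widehat w_2+u_1u_2=w_1w_2$$
then gives $\mathbb E\,\mathcal DF=QF$, where $QF=\int F\,dQ$.

The operator $\mathcal D$ fixes constants. Thus $\mathcal DF-QF$ is a combination of five values of $F-QF$, with bounded coefficients. Each of the five points has density at most $\kappa^{-2}$ with respect to $Q$. Consequently
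$$\mathbb E\|\mathcal DF-QF\|^2\le C\int\|F-QF\|^2dQ .$$
For $B\ge C$, the average $\bar{\mathcal D}$ of $B$ independent copies satisfies $\mathbb E\|\bar{\mathcal D}F-\theta\|^2\le\int\|F-\theta\|^2dQ$.

Apply this inequality to one argument of $T$ at a time, conditioning on the other arguments and on the copies already used. Projection onto $\mathbb B$ does not increase the distance to $\theta$. Hence $\mathbb E\|\widetilde T-\theta\|^2\le\mathcal R_T(\theta)$ when $\widetilde T$ receives $L$ independent pairs satisfying (3).

Now draw the pool and then a path from $\mathbb Q_{f^{[j]}}$. The indices are distinct and independent of the pool, so the pairs $(O_{i_t},\xi_t)$ are independent. By (5), each has the law in (3). $\blacksquare$

### S.1.3 Proof of Lemma 2

Let $\mathcal B_t$ be the event that the conclusion of Lemma S.4 fails for $I_t$. The set $I_t$ is independent of the data and has at least $N/2$ elements. Hence $\mathbb P(\mathcal B_t)\le n^{-a-1}$.

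Condition on $\mathcal G$, on $J_L,\dots,J_{t+1}$, and on the calibration tags in those sets. This fixes $T_t$, $I_t$, the event $\mathcal B_t$ and all weights used at step $t$. The set $J_t$ is still uniform in $I_t$. The tags in $I_t$ are still independent, with their original conditional laws.

Fix a path of length $t-1$, and let $V$ be the vector inside the projection in Algorithm 2. By (6),
$$\mathbb EV-\operatorname{avg}_U(G_i+f_i^{[j]}g_i)=\Big\{\operatorname{avg}_{I_t}v_iu_j(\bar O_i)-\operatorname{avg}_Ug_iR_{j,i}u_j(O_i)\Big\}-\operatorname{avg}_{I_t}v_i\frac{u_j^2}{1+w_j}(\bar O_i).$$
On $\mathcal E_j$, the function $u_j$ agrees with a member of $\mathcal C_j$ at every point involved. On $\mathcal E_j\cap\mathcal B_t^c$, apply Lemma S.4 to each coordinate and sum the squares. This bounds the norm of the term in braces by $C\Delta\log n\,\|g\|_U$. The last term has norm at most $C_1\|g\|_U\cdot\sqrt2\,C_2\varepsilon\delta$. For large $C_3$, the bias is therefore at most $\chi\|g\|_U$.

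Next use the law of total variance, conditioning on $J_t$. A mean sampled without replacement has variance no larger than one sampled with replacement, so
$$\mathbb E\|V-\mathbb EV\|^2\le B^{-1}\operatorname{avg}_{I_t}\|v_i\|^2\,\mathbb EW_i^2\le4\kappa^{-4}C_1^2B^{-1}\|g\|_U^2 .$$
This is at most $\|g\|_U^2/4$ when $B\ge16\kappa^{-4}C_1^2$. Thus Lemma S.1 applies to every path on $\mathcal E_j\cap\mathcal B_t^c$.

Let $e_t=\mathbb E\big(\mathbb E_{\mathbb Q_{f^{[j]}}}\|T_t-\theta\|^2\mid\mathcal G\big)$. All squared distances in $\mathbb B$ are at most 4. Hence, on $\mathcal E_j$,
$$e_{t-1}\le(1+2\chi^2)\,e_t+4\,\mathbb P(\mathcal B_t\mid\mathcal G).$$
Iterate from $e_L=\mathcal R(f^{[j]},\theta)$. The lemma follows with $\eta=4\,\mathbb I(\mathcal E_j^c)+4\sum_t\mathbb P(\mathcal B_t\mid\mathcal G)$. $\blacksquare$

### S.1.4 Proof of Lemma 3

Condition on the pilots, the draws used in Algorithm 1, and the pool points without their tags. By (5) and Lemma S.2 for model $3-j$, we may assume that $\|\rho_j\|_{[N]}\le C_2\varepsilon$.

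Let $H_t$ be the conditional mean of $\widetilde T$ under $\mathbb Q_0$, given the first $t$ steps. Then $H_0=T^{[0]}$ and $H_L=\widetilde T$. None of these functions depends on the pool tags. For a path of length $t-1$, write $H_t(\text{path},(i,\xi))=G_i+\xi g_i$, so that $H_{t-1}=\operatorname{avg}_UG_i$. Call the path *bad* if
$$\sup_{r\in\mathcal C_j}\big\|\operatorname{avg}_Ug_iR_{j,i}\,r(O_i)\big\|>\chi\|g\|_U .$$

*Step 1: a fixed path is rarely bad.* Put $x=\{2C_2^2+4(a+2)\}\,n\varepsilon^2$. If $g=0$ the path is not bad, so assume $g\ne0$. For $\psi\in\Psi_l$, consider
$$S_\psi=\big\|\operatorname{avg}_Ug_i(R_{j,i}-\rho_{j,i})\psi(O_i)\big\|,\qquad \sigma_l=3b_l\|g\|_U/\sqrt{|U|}.$$
The tags are independent, and each $R_{j,i}$ lies in an interval of length at most one. Hence $\mathbb ES_\psi\le\sigma_l$, and the squared bounded differences of $S_\psi$ sum to at most $\sigma_l^2$. By McDiarmid's inequality,
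$$\mathbb P\{S_\psi>\sigma_l(1+\sqrt y)\}\le e^{-2y}.$$
Take $y=K_l+x$ and a union bound over $\psi$ and $l$. By Lemma S.3, with probability at least $1-me^{-x}$,
$$\sup_{r\in\mathcal C_j}\big\|\operatorname{avg}_Ug_i(R_{j,i}-\rho_{j,i})r(O_i)\big\|\le C\Big(\frac{\Gamma+\delta\sqrt x}{\sqrt n}+\Delta\Big)\|g\|_U\le C\Delta\|g\|_U .$$
The contribution of $\rho_j$ is at most $\sqrt2\,C_2\varepsilon\delta\|g\|_U$. For large $C_3$, the path is therefore bad with probability at most $me^{-x}$.

*Step 2: change of measure.* The law $\mathbb Q_0$ does not involve the tags. By Fubini's theorem and Markov's inequality, outside an event of probability at most $Lme^{-x/2}\le n^{-a}$,
$$\mathbb Q_0(\text{the path of length }t-1\text{ is bad})\le e^{-x/2}\qquad\text{for all }t\le L .$$
Fix tags for which this holds, and let $f$ be any vector appearing in check $j$. Then $d\mathbb Q_f/d\mathbb Q_0=\prod_t(1+\xi_tf_{i_t})$. Under $\mathbb Q_0$, each factor has conditional second moment $1+\|f\|_U^2\le1+2C_2^2\varepsilon^2$ given the past. Since $2L\le n$, the likelihood ratio has second moment at most $\exp(C_2^2n\varepsilon^2)$. By the Cauchy–Schwarz inequality and (1),
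$$\mathbb Q_f(\text{the path of length }t-1\text{ is bad})\le\exp(C_2^2n\varepsilon^2/2-x/4)\le n^{-a-2}.$$

*Step 3: recursion.* On a path that is not bad, Lemma S.1 applies with the constant vector $V=H_{t-1}$. Thus $e_t=\mathbb E_{\mathbb Q_f}\|H_t-\theta\|^2$ satisfies
$$e_{t-1}\le(1+2\chi^2)\,e_t+4n^{-a-2}.$$
Iterating gives (8), simultaneously for all $f$ and $\theta$. $\blacksquare$

### S.1.5 Proof of Theorem 4

Let model $j$ be valid. Let $\mathcal E$ be the event that $\mathcal E_j$ holds and check $3-j$ passes. It is $\mathcal G$-measurable, and $\mathbb P(\mathcal E^c)\le Cn^{-a}$ by Lemmas S.2 and 3. On $\mathcal E$ there are two cases.

If check $j$ passes, then $T^\star=T^{[0]}$. The vector $f^{[j]}$ is among those checked, so (8) holds with $f=f^{[j]}$.

If check $j$ fails, then $T^\star=T^{[j]}$ and Lemma 2 applies.

The case is determined by $\mathcal G$. Hence, on $\mathcal E$,
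$$\mathbb E\big(\|T^\star-\theta\|^2\mid\mathcal G\big)\le\Lambda\big\{\mathcal R(f^{[j]},\theta)+n^{-a}+\eta\big\}.$$
Off $\mathcal E$ the loss is at most 4. Take expectations, apply Lemma 1, and use $\Lambda\le\exp(2B\ell\chi^2)$. $\blacksquare$

### S.1.6 Proofs of Corollaries 5 and 6

*Corollary 5.* Apply Theorem 4 to $T=\Xi(\widehat\vartheta)$. Using a countable dense subset of the range of $\Xi$, choose $\vartheta^\star$ to minimize $\|\Xi(\vartheta^\star)-T^\star\|$ to within $n^{-a}$. Then
$$\|\Xi(\vartheta^\star)-\Xi(\vartheta)\|\le2\|T^\star-\Xi(\vartheta)\|+n^{-a}.$$
Square and take expectations. $\blacksquare$

*Corollary 6.* First consider one subgroup, and put $K=k\log(dn)$. The condition on $\ell$ forces $K^2\log^3n\le cn^2$. By Assumption 1 and the eigenvalue bound, the correct coefficient vector has Euclidean norm at most $C$.

Let $\mathcal F_1$ and $\mathcal F_2$ consist of the functions $\exp(\phi^{\mathsf T}\alpha)$ and $2\operatorname{expit}(y\phi^{\mathsf T}\gamma)$, truncated to $[\kappa,1/\kappa]$, with $k$-sparse coefficients of norm at most $C$. Then $\mathcal N(t)\le d^k(1+C\sqrt k/t)^k$. In particular, $\log\mathcal N(t)\le CK$ for $t\ge1/n$.

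For the pilots we use the standard bound for the logistic Lasso (Negahban et al., 2012, Section 4.4; Wainwright, 2019, Chapter 9). Suppose order $n$ observations follow a logistic model with a $k$-sparse coefficient of bounded norm. Suppose also that the design is sub-Gaussian with second-moment eigenvalues bounded below, and that $K\le cn$. With penalty $C\{\log(dn)/n\}^{1/2}$, the coefficient error then has Euclidean norm at most $C(K/n)^{1/2}$ with probability at least $1-n^{-a}$. The design need not be centered, because multiplying features and label by a common random sign leaves the loss unchanged.

Apply this bound to the source labels to estimate $\gamma$. To estimate $\alpha$, apply it to the population indicator in a fair mixture of source and target covariates. That indicator has log odds $\log h$, and the mixture inherits the design conditions by Assumption 1. Truncate both fitted functions to $[\kappa,1/\kappa]$.

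For the correct model, $|u_j|$ is at most a constant times the error of the fitted linear index. By sub-Gaussianity, that model is valid with $\varepsilon=C(K/n)^{1/2}$ and $\delta=C\varepsilon\sqrt{\log n}\le1$. Taking $\zeta=1/n$ in (2) gives $\Delta\le C(K/n)\sqrt{\log n}$. For small $c$, the exponential factor in Theorem 4 is therefore at most $\sqrt2$.

Now convert the subgroup 0 arguments of $T$, holding the labeled subgroup 1 sample fixed. Then convert the subgroup 1 arguments, holding the subgroup 0 data and randomization fixed. Each conversion is a measurable function of the data and of finitely many values of its input. Fubini's theorem and two applications of Theorem 4 give the result. $\blacksquare$

### S.1.7 Proof of Theorem 7

We use Le Cam's bound in the following form. Suppose a null law has $\theta=0$, and a mixture of laws with $\theta\ge b$ is within total variation $1/2$ of it. Then the minimax squared error is at least $b^2/16$. A chi-squared divergence of at most one implies this total variation bound.

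*(a)* Put $\pi=\varepsilon^2/\delta^2$, $\tau=\delta/4$ and $D=\lfloor e^{n\varepsilon^2/2}\rfloor$. In the source let $Z=(S,\sigma_1,\dots,\sigma_D)$, where $S$ is Bernoulli$(\pi)$, the $\sigma_i$ are fair signs, and all are independent. Let $Y$ be binary and $F=SY$. The family $\mathcal P$ consists of:

- the null, with $w_1=w_2=1$;
- for each $i\le D$, the law with $w_1=1+\tau S\sigma_i$ and $w_2=1+\tau S\sigma_iY$;
- the law with $w_1=1$ and $w_2=1+\tau'SY$, where $\tau'=(4n\pi)^{-1/2}\le\delta/2$.

Let the classes consist of these functions, and let both pilots equal one. Both models are then valid throughout $\mathcal P$. Since $\log(D+2)\le n\varepsilon^2$, we have $\Delta\le2\varepsilon\delta$. Every target law has $\mathbb EF^2=\pi$, so $\mathcal R_T(\theta)\le\pi/\ell$.

The $D$ alternatives have $\theta=\pi\tau^2$, and their likelihood ratios are uncorrelated under the null. Their uniform mixture therefore has chi-squared divergence at most
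$$(1+\pi\tau^2)^{2n}/D\le e^{n\varepsilon^2/8}/D\le1 .$$
This gives the lower bound $c\,\pi^2\delta^4=c\,\pi\varepsilon^2\delta^2$.

The last alternative has $\theta=\pi\tau'$ and divergence at most $e^{1/4}-1$. It gives the lower bound $c\,\pi/n$. Combining the two bounds with $\pi\ge\ell\sup_{\mathcal P}\mathcal R_T(\theta)$ proves (a).

*(b)* Let $Z$ be uniform on $\{-1,1\}^{d-1}$ in the source, and let $\phi(z)=(1,z)$. Form $k-1$ disjoint blocks of $D=\lfloor(d-1)/(k-1)\rfloor$ coordinates, and choose one coordinate uniformly from each. Let $s(z)$ be $\tau$ times the sum of the chosen coordinates, where $\tau^2=\log d/(8n)$. Take
$$w_1=e^s/\mathbb Ee^s,\qquad w_2=1+y\tanh s,$$
and use the null $w_1=w_2=1$.

Suppose two choices $s,s'$ share $m$ coordinates. For one target observation, their likelihood ratios have inner product $(1+\tanh^2\tau)^m\le e^{m\tau^2}$. For one source observation the inner product is $1+\mathbb E(\tanh s\tanh s')$. Given the shared coordinates, $\tanh s$ and $\tanh s'$ are independent with the same mean. That mean is an odd 1-Lipschitz function of the shared part of $s$. Hence this inner product is at most $1+m\tau^2$.

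The overlap $m$ is Binomial$(k-1,1/D)$. The chi-squared divergence of the mixture is therefore at most
$$\mathbb Ee^{2nm\tau^2}-1\le\exp(kd^{1/4}/D)-1=o(1).$$

To enforce Assumption 1, condition both covariate laws on $|s|\le1/4$. By Hoeffding's inequality, the excluded event has source probability at most $2n^{-4}$. By the Cauchy–Schwarz inequality, its target probability is $O(n^{-2})$. The law of the data thus changes by $O(1/n)$ in total variation, and the design conditions hold with an absolute $M$. The density ratio changes only through its intercept, so both models remain correct and $k$-sparse.

Write $\mathbb E'$ for expectation under the conditioned source law, under which $s$ is symmetric. Then
$$\theta=\frac{\mathbb E'(\sinh s\tanh s)}{\mathbb E'\cosh s}\ge c\,\mathbb E's^2\ge c\,k\tau^2 .$$
The last step uses $\mathbb Es^2=(k-1)\tau^2$ and $\mathbb Es^4\le3(\mathbb Es^2)^2$. This gives the term $(k\log d/n)^2$. Comparing the null with $w_1=1$ and $w_2=1+y/(2\sqrt n)$ gives the term $1/n$. $\blacksquare$
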